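# The Information Needed to Safely Approximate a Graph Pattern Query Is a Turán Number, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

A neuro-symbolic processor can approximate a cyclic graph pattern query by a tree-like unraveling, which loses no answers. We ask what arbitrary processors can achieve. Fix queries $q\subseteq p$, and require an output that contains all answers to $q$ and only answers to $p$. The processor reads the graph through aggregations, such as message-passing layers, and pays for the bits they return. Computation is free.

For every such pair and every set of possible facts, we determine the optimal cost up to a squared logarithmic factor. It is a Turán-type number: the length of a longest list of embeddings of $q$ with no rainbow copy of $p$. One deterministic processor attains this bound without knowing its value, and the lower bound holds for randomized processors.

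As a consequence, for loop-free $q$ on $n$ entities, a processor that extracts $n^{1+o(1)}$ bits can guarantee a fixed pattern query $p$ exactly when the unravelings of $q$ already imply $p$. This threshold is sharp. For connected, loop-free cyclic queries without constants or repeated edge types, $n^{\varepsilon}$ randomized projection calls give a guarantee that no unraveling gives, for every $\varepsilon>0$. No complexity-theoretic assumption is used.

## 1 Introduction

Knowledge graphs store facts as labeled edges, and graph pattern queries retrieve the entities that take part in a given configuration of facts. Many learned query processors access such a graph through a narrow interface. They send a vector along the edges, aggregate what arrives at each entity, and combine the results symbolically [Zhu et al., 2022]. This interface suits tree-like queries, which need one *projection* per edge.

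Cyclic queries have no such evaluation order. Cucumides et al. [2023] therefore replace a cyclic query by its *unraveling*. They prove that this is *safe*, in that no answer is lost. For queries without constants, they also prove that no safe tree-like query of the same depth is more precise. They propose better approximation schemes, and methods that are exact on complete data, as future work.

Their optimality result compares the unraveling only with other tree-like queries. A processor could also count, use identifiers, inject randomness, or choose each step after seeing the previous ones. It is not clear which guarantees these abilities make possible, or at what cost.

We express a guarantee by a second query $p$ that contains $q$. On a graph $G$, the processor must return a set $A$ with
$$q(G)\subseteq A\subseteq p(G).$$
The case $p=q$ is exact answering. The queries are fixed, the cost is the number of bits obtained from $G$ through aggregations, and internal computation is free.

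Our main contribution is a **characterization of this cost for every pair of queries, up to logarithmic factors**. In detail:

**(1)** We give a deterministic processor, Sieve, and a matching randomized lower bound (Theorem 3.1). Both are governed by one extremal quantity. The result allows constants, repeated edge types and unions. It also holds separately for every *host graph* of possible facts. The lower bound covers projections and message passing, while the upper bound uses more general aggregations.

**(2)** For loop-free $q$, we show that unravelings give every pattern-query guarantee available at almost linear cost. Any other guarantee $p$ costs $\Omega(n^{1+1/|p|})$ bits on $n$ entities (Theorem 4.1). Exact answering takes either $O(1)$ or $\Theta(n)$ Boolean projections (Theorem 4.2).

**(3)** We show that the exponent $1/|p|$ has the right order. For each connected, loop-free cyclic query without constants or repeated edge types, $O(n^{1/s}\log^3 n)$ randomized projections achieve a guarantee of size $O(s)$ that no unraveling implies (Theorem 4.3).

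## 2 Preliminaries

**Knowledge graphs.** Fix a finite set of edge types. A *knowledge graph* is a set of *facts* $R(a,b)$ over a set $\mathcal V$ of $n$ entities. We write $K_n$ for the graph of all possible facts.

**Graph pattern queries.** A *graph pattern query* $q(x)$ is a nonempty finite set of atoms $R(u,v)$, whose arguments are variables or constants from $\mathcal V$. One of its variables, $x$, is the *target*. The number of atoms is $|q|$.

An *embedding* $\mu$ of $q$ in $G$ maps variables to entities so that every atom becomes a fact of $G$. These are the *facts of* $\mu$, and its *answer* is $\mathrm{ans}(\mu)=\mu(x)$. The set of all answers is $q(G)$. We write $q\subseteq p$ if $q(G)\subseteq p(G)$ for all $G$. This holds exactly when there is a homomorphism from $p$ to $q$ that preserves the target and the constants [Chandra and Merlin, 1977].

Section 3 also allows Boolean queries, whose only possible answer is *true*, and finite unions. For a union, an embedding is an embedding of some member, and $|q|$ is the size of a largest member.

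A query is *loop-free* if it has no atom $R(y,y)$ with $y$ a variable. It is *cyclic* if its atoms between distinct variables contain an undirected cycle. Two atoms on the same pair of variables count as a cycle. A query is *forest-like* if it is loop-free and not cyclic.

**Unravelings.** Let $q$ be loop-free. Its depth-$d$ unraveling at a variable $v$ has one node for every walk from $v$ of length at most $d$, ignoring direction. A walk may not use an atom twice in a row or continue past a constant. Walks ending in a constant are labeled by it, and the other walks are fresh variables. Each walk is joined to its one-step extensions by a copy of the atom used.

Let $U_d(q)$ be the conjunction of these trees over all variables $v$, together with the variable-free atoms of $q$. Its target is the root of the tree for $x$. Mapping each walk to its endpoint shows that $q\subseteq U_d(q)$.

The tree for $x$ is the unraveling of Cucumides et al. The other trees retain the parts of $q$ that walks from $x$ cannot reach. If $q$ is connected and has no constants, they are implied by a deeper tree for $x$.

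**Query answering.** A processor knows a *host graph* $H$ with $|H|\ge2$, and its input is an unknown graph $G\subseteq H$. The host may be $K_n$, the facts permitted by a schema, or any other known superset of $G$.

An *aggregation call* specifies a finite commutative monoid $(\mathbb M,\oplus)$ and a map $\varphi:H\to\mathbb M$. It returns $\bigoplus_{e\in G}\varphi(e)$ and costs $\lceil\log_2|\mathbb M|\rceil$ bits. We use three special cases.

- A *Boolean projection* maps a set of entities to its set of $R$-successors or $R$-predecessors. It costs $n$ bits. A forest-like query can be evaluated with one projection per atom.
- A *$b$-bit layer* aggregates messages into $b$ bits per entity, for instance by maxima or fixed-point sums. It costs at most $nb$ bits. Messages may depend on both endpoints and on everything computed earlier.
- A *search* in a set $E\subseteq H$ returns a fact of $G\cap E$ or reports that there is none. By binary search, it takes $O(\log|H|)$ one-bit calls.

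A *processor* is an adaptive, possibly randomized algorithm that learns about $G$ only through calls. In particular, any training on $G$ itself counts toward its cost. It *solves $(q,p)$ on $H$* if, for every $G\subseteq H$, with probability at least $2/3$ it outputs a set $A$ with $q(G)\subseteq A\subseteq p(G)$. Its *cost* is the largest total cost of its calls in any run. Constants in asymptotic notation depend only on the queries and the set of edge types.

## 3 Sieve: Query approximation by elimination

Throughout this section, $q\subseteq p$, $k=|q|$ and $\ell=|p|$. We first define the quantity that governs the cost and then describe the processor.

### 3.1 Rainbow-free lists

Let $\mu_1,\dots,\mu_D$ be embeddings of $q$ in $H$, with repetitions allowed. The list is *rainbow-free* if, for every $i$ and every choice of one fact $e_j$ of each $\mu_j$ with $j\neq i$,
$$\mathrm{ans}(\mu_i)\notin p(\{e_j: j\ne i\}).$$
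The *rainbow Turán number* $\mathrm{ex}_{q,p}(H)$ is the largest length of such a list.

Sublists of rainbow-free lists are rainbow-free. No embedding can occur $k+1$ times, because $k$ of its copies could then supply all its facts. Hence $\mathrm{ex}_{q,p}(H)=O(|H|^k)$.

**Example 3.1.** Let $q(x)=R(x,y)\wedge S(x,y)$. For $r\ge2$, let $p_r(x)$ ask for $S(x,y)$ and a walk of the form $R(R^{-1}R)^{r-1}$ from $x$ to $y$. Embeddings of $q$ in $K_n$ are edges between two copies of $\mathcal V$. Let $g_r(n)$ be the largest number of edges in an $n\times n$ bipartite graph of girth greater than $2r$. Then
$$g_r(n)\le \mathrm{ex}_{q,p_r}(K_n)\le g_r(n)+n .$$

For the first inequality, list the edges of such a graph. Choosing $S(a,b)$ excludes $R(a,b)$, and any other short walk from $a$ to $b$ would close a short cycle.

For the second, set aside one entry for each answer. Suppose the remaining entries contain a repeated edge or a cycle of length at most $2r$. Choose the $S$-fact on one of its edges $(a,b)$ and $R$-facts on the others. Padding the resulting walk by going back and forth makes $a$ an answer to $p_r$, so the list is not rainbow-free. ◇

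### 3.2 Processing general graph pattern queries

Sieve maintains a set $\mathcal C$ of *candidates*, initially all embeddings of $q$ in $H$. Each round removes a constant fraction of them. It shows either that they use a fact missing from $G$, or that their answers belong to $p(G)$.

A round starts from many hypothetical copies of $p$, assembled from facts of the candidates. It then tries to replace the hypothetical facts by facts of $G$, one position at a time.

List the facts of each candidate as a $k$-tuple, repeating facts if necessary. A *ticket* is a pair $z=(\mu,i)\in Z=\mathcal C\times\{1,\dots,k\}$. Its *owner* is $\mu$, its fact $f(z)$ is the $i$-th fact of $\mu$, and $\mathrm{ans}(z)=\mathrm{ans}(\mu)$. Define constants
$$C_\ell=(k(\ell+2))^{\ell+1},\qquad B_j=2^{j+1}C_j^2,\qquad C_{j-1}=4(B_j+C_j)\quad(1\le j\le\ell).$$

Fix an integer *scale* $M\ge1$ and put $\tau=M/|Z|$. For a function $w$ on $Z^{\{0,\dots,j\}}$ and a partial tuple $u\in Z^J$, let $w[u]$ be the total weight of the tuples extending $u$. A *$j$-weighting for $F\subseteq H$* is a nonnegative rational function $w$ on $Z^{\{0,\dots,j\}}$ such that:

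- **(W1)** If $w(z_0,\dots,z_j)>0$, then $\mathrm{ans}(z_0)\in p(F\cup\{f(z_1),\dots,f(z_j)\})$.
- **(W2)** The total weight is at least $M$.
- **(W3)** For every nonempty $J\subseteq\{0,\dots,j\}$ and every $u\in Z^J$, we have $w[u]\le C_j\tau^{|J|}$.

These conditions are linear in $w$. For $F=\emptyset$ they do not involve $G$, so a weighting can be sought by linear programming without any call.

> **Algorithm 1: Sieve**
>
> Let $\mathcal C$ be the set of embeddings of $q$ in $H$, and let $A=\emptyset$. While $\mathcal C\neq\emptyset$, run the following round.
>
> 1. Set $F=\emptyset$. Find the least scale $M$ that admits an $\ell$-weighting $w$ for $\emptyset$.
> 2. For $j=\ell,\dots,1$, apply Algorithm 2 to $w$. If it returns a set of tickets, delete their owners from $\mathcal C$ and end the round. Otherwise replace $w$ by the returned weighting.
> 3. For every ticket $z$ with $w(z)>0$, add $\mathrm{ans}(z)$ to $A$ and delete its owner from $\mathcal C$.
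>
> Return $A$.

> **Algorithm 2: Replacing one position**
>
> The input is a $j$-weighting $w$ for $F$. Start with $w'=0$ on $Z^{\{0,\dots,j-1\}}$ and repeat the following $M$ times.
>
> 1. Call a nonempty partial tuple $u\in Z^J$, with $J\subseteq\{0,\dots,j-1\}$, *saturated* if $w'[u]\ge B_j\tau^{|J|}$. Call $t\in Z^{\{0,\dots,j-1\}}$ *free* if it extends no saturated tuple.
> 2. Let $g(z)=\tau^{-1}\sum_{t\text{ free}}w(t,z)$ and $Y=\{z\in Z: g(z)\ge 1/4\}$.
> 3. Search in $f(Y)$. If it contains no fact of $G$, return $Y$.
> 4. Otherwise take $z\in Y$ whose fact was found. Add $f(z)$ to $F$, and add $\tau^{-1}w(t,z)$ to $w'(t)$ for every $t$ that was free in step 1.
>
> Return $4w'$.

### 3.3 Theoretical guarantees

The following is our main result. It is proved in Appendix A.

**Theorem 3.1.** *Let $q\subseteq p$ be fixed finite unions of graph pattern queries, both with a target or both Boolean. There is $c>0$ such that the following holds for every host $H$, where $D=\mathrm{ex}_{q,p}(H)$.*

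- **(Safety)** *Sieve is deterministic and returns a set $A$ with $q(G)\subseteq A\subseteq p(G)$ for every $G\subseteq H$.*
- **(Cost)** *Its cost is $O((D+1)\log^2|H|)$.*
- **(Optimality)** *Every randomized processor that solves $(q,p)$ on $H$ has cost at least $cD-1$.*

Thus neither randomness, richer aggregations, nor tailoring the processor to $H$ saves more than a squared logarithmic factor. Sieve runs in polynomial time for fixed queries, but the exponent is large and we make no claim of time optimality.

The same quantity governs streaming. Here $H$ is known, the facts of $G$ arrive in arbitrary order, and the output is computed from the final memory state. We charge for the memory retained between consecutive facts, and not for scratch space.

**Corollary 3.2.** *In this streaming model, $(q,p)$ can be solved deterministically with $O(\log|H|)$ passes and $O((D+1)\log^2|H|)$ bits. For every randomized algorithm, the number of passes times the memory is at least $cD-1$.*

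## 4 Applications

We use Theorem 3.1 to answer four questions.

**Q1:** Can a processor guarantee more than the unraveling at comparable cost?
**Q2:** What does exact answering cost?
**Q3:** How much extra cost suffices to improve on the unraveling?
**Q4:** Which intermediate costs occur?

The host is $K_n$ unless stated otherwise. Proofs are in Appendix B.

**Q1 – Optimality of unraveling.** There is a polynomial gap between the guarantees that unravelings give and all others.

**Theorem 4.1.** *Let $q\subseteq p$ be graph pattern queries, possibly with constants. Let $q$ be loop-free and $\ell=|p|$.*

- *If $U_\ell(q)\subseteq p$, then $O(1)$ Boolean projections solve $(q,p)$.*
- *Otherwise $\mathrm{ex}_{q,p}(K_n)=\Omega(n^{1+1/\ell})$. In particular, a processor built from $b$-bit layers needs $\Omega(n^{1/\ell}/b)$ of them.*

So $n^{o(1)}$ layers with $n^{o(1)}$ bits per entity cannot guarantee any fixed pattern beyond those implied by the unravelings. This is a statement about all graphs. Such a processor may still return fewer false positives on particular graphs.

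**Q2 – Exact answers.** In the worst case, a query whose cycles cannot be removed costs as much as reading every possible fact.

**Theorem 4.2.** *Let $q$ be a loop-free graph pattern query. If $q$ is equivalent to a forest-like query, then $O(1)$ Boolean projections compute $q(G)$. Otherwise the optimal cost is $\Theta(n^2)$, and $\Theta(n)$ Boolean projections are necessary and sufficient.*

**Q3 – Beyond unraveling.** The gap in Theorem 4.1 must shrink as $p$ grows. The processor that shows this uses only projections, started from sparse random vectors as well as from the all-ones vector.

**Theorem 4.3.** *Let $q$ be connected, loop-free and cyclic, with no constants and no repeated edge type. For every integer $s\ge1$ there is a graph pattern query $p_s\supseteq q$ such that:*

- *$|p_s|\le c_q s$, where $c_q$ depends only on $q$;*
- *$U_d(q)\not\subseteq p_s$ for every $d$;*
- *$O(n^{1/s}\log^3n)$ Boolean projections solve $(q,p_s)$ with probability at least $1-1/n$.*

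**Q4 – Intermediate costs.** Theorem 3.1 turns bounds from extremal combinatorics into algorithms.

**Proposition 4.4.** *Fix $r\ge2$. Simple graphs on $n$ vertices that contain a triangle can be distinguished from those with no odd cycle of length at most $2r+1$ at cost $O(n^{1+1/r}\log^2n)$. For $r\in\{2,3,5\}$, cost $\Omega(n^{1+1/r})$ is necessary.*

By Example 3.1, explicit exponents for all pairs $(q,p)$ would determine the exponent of $g_r(n)$ for every $r$. That is the subject of Erdős's girth conjecture, which explains why the general answer is stated through an extremal function.

## 5 Related work

**Approximation of conjunctive queries.** Barceló et al. [2020] study optimal overapproximations within classes of bounded width and relate them to pebble games. Cucumides et al. [2023] bring unravelings to neuro-symbolic query answering. Both define optimality relative to a class of queries. The Boolean form of our task is the left-hand side promise problem of Asimi et al. [2024]. They study parameterized running time, on which our lower bounds have no bearing.

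**Lower bounds for reading graphs.** Exact triangle detection needs quadratic streaming space [Bar-Yossef et al., 2002] and nearly linearly many matrix-vector products [Sun et al., 2019]. Theorem 4.2 extends these bounds by a standard argument with cores. Loukas [2020] derives limits on graph neural networks from distributed lower bounds. The closest earlier work is that of Drucker et al. [2014], who use ordinary Turán numbers for upper bounds on exact subgraph detection, and for lower bounds for particular subgraphs. I know of no earlier matching bounds for all pairs of patterns and all hosts.

**Extremal methods.** Rainbow-free lists are a rooted, labeled variant of hypergraphs with no Berge copy of a graph [Gerbner and Palmer, 2017]. Algorithm 2 adapts the hypergraph container algorithm of Balogh et al. [2015] and Saxton and Thomason [2015]. Ferber et al. [2020] earlier obtained the input for containers from Turán bounds. The new step here is to run the method on tickets of candidate embeddings. The rainbow Turán number then controls every candidate set, and it is also the parameter of the lower bound.

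The random construction for Theorem 4.1 follows Erdős and Hajnal [1966], and its use for homomorphisms follows Feder and Vardi [1998]. Theorem 4.3 uses ball growing as in Awerbuch and Peleg [1990], with random labels in the spirit of Cohen [1997].

## 6 Conclusions

For fixed queries, the information needed for a safe approximation is a rainbow Turán number, up to a squared logarithmic factor. For loop-free queries, the pattern guarantees of almost linear cost are exactly those implied by unravelings.

Two questions remain. The first is to find the exact exponent of every pair when only projections are allowed. The second is whether the logarithmic gap in Theorem 3.1 can be closed. Our results concern guarantees on a given graph, and do not address how accurately missing facts are predicted.

## Appendix A. Details of Theorem 3.1 and Corollary 3.2

We first show that every round can start at a small scale, and then that Algorithm 2 always makes progress.

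**Lemma A.1.** *For every nonempty set $\mathcal C$ of embeddings of $q$ in $H$, there is an $\ell$-weighting for $\emptyset$ at scale $M=\max(1,D)$.*

*Proof.* Draw $s=(\ell+1)M+D\le(\ell+2)M$ candidates independently and uniformly.

Any $D+\ell+1$ positions of this sample form a list that is not rainbow-free. Every answer to $p$ is witnessed by at most $\ell$ facts, and adding facts preserves answers. So among these positions there are $\ell+1$ distinct ones, with tickets $z_0,\dots,z_\ell$ owned by the candidates drawn there, such that
$$\mathrm{ans}(z_0)\in p(\{f(z_1),\dots,f(z_\ell)\}).$$
Extract such a tuple by a fixed rule, discard its positions, and repeat. This can be done $M$ times, since $D+\ell+1$ positions remain before the last extraction.

Let $w(t)$ be the expected number of extracted tuples equal to $t$. Then (W1) and (W2) hold.

For (W3), fix $u\in Z^J$ with $J\ne\emptyset$. Each extracted tuple extending $u$ gives an injection from $J$ to positions that hold the corresponding owners. Different extractions give different injections, because they use disjoint positions. There are at most $s^{|J|}$ injections, and each has the required owners with probability $|\mathcal C|^{-|J|}$. Hence
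$$w[u]\le (s/|\mathcal C|)^{|J|}\le (k(\ell+2)\tau)^{|J|}\le C_\ell\,\tau^{|J|}.\qquad\square$$

**Lemma A.2.** *Let $j\ge1$, and let $w$ be a $j$-weighting for $F\subseteq G$. Algorithm 2 returns either at least $|Z|/(4C_j)$ tickets whose facts are not in $G$, or a $(j-1)$-weighting for the updated set $F\subseteq G$.*

*Proof.* By (W3) with $J=\{j\}$, we always have $g(z)\le C_j$. An iteration adds $g(z)$ to the total weight of $w'$, so this total never exceeds $C_jM$.

A saturated $u\in Z^J$ satisfies $w[u]\le C_j\tau^{|J|}\le (C_j/B_j)\,w'[u]$. For fixed $J$, the values $w'[u]$ sum to the total weight of $w'$. There are fewer than $2^j$ choices of $J$. So the $w$-weight of the tuples $(t,z)$ with $t$ not free is at most
$$\sum_J\ \sum_{u\in Z^J\text{ saturated}} w[u]\ \le\ 2^j\cdot\frac{C_j}{B_j}\cdot C_jM=\frac M2 .$$
With (W2), this gives in every iteration
$$\frac{|Z|}{2}=\frac{M}{2\tau}\le\sum_{z\in Z}g(z)\le \frac{|Z|}{4}+C_j|Y| .$$
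Thus $|Y|\ge|Z|/(4C_j)$, which settles the case in which $Y$ is returned.

Otherwise all $M$ iterations succeed, and we check the three conditions for $4w'$.

- If $w'(t)>0$, then $w(t,z)>0$ for some $z$ whose fact was added to $F$. This gives (W1).
- Each iteration adds weight at least $1/4$ to $w'$. This gives (W2).
- The value $w'[u]$ grows only in iterations that start with $u$ unsaturated. It then grows by at most $\tau^{-1}w[u,z]\le C_j\tau^{|J|}$, by (W3) for $J\cup\{j\}$. Hence $4w'[u]\le4(B_j+C_j)\tau^{|J|}=C_{j-1}\tau^{|J|}$, which is (W3). $\square$

### Proof of Theorem 3.1

▷ *Safety.* Step 3 of Algorithm 1 uses a $0$-weighting for some $F\subseteq G$. By (W1), it adds only elements of $p(F)\subseteq p(G)$ to $A$.

A candidate deleted in step 2 has a fact outside $G$. So an embedding of $q$ in $G$ can only be deleted in step 3, where its answer enters $A$. All candidates are eventually deleted, as shown next. Therefore $q(G)\subseteq A$.

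▷ *Cost.* By (W2) and (W3), a $0$-weighting is positive on at least $M/(C_0\tau)=|Z|/C_0$ tickets. A set returned by Algorithm 2 has at least $|Z|/(4C_j)\ge|Z|/C_0$ tickets. Every candidate owns exactly $k$ tickets, so each round deletes at least a fraction $1/C_0$ of $\mathcal C$.

Initially $|\mathcal C|=O(|H|^k)$, so there are $O(\log|H|)$ rounds. By Lemma A.1, each round makes at most $\ell\max(1,D)$ searches. Each search costs $O(\log|H|)$ bits, which gives the bound.

▷ *Optimality.* We use the following theorem on multiparty set disjointness [Bar-Yossef et al., 2004].

> Fix $k\ge1$. Players $0,\dots,k$ hold sets $X_0,\dots,X_k\subseteq\{1,\dots,N\}$. Either the sets are pairwise disjoint, or they share one element and are otherwise pairwise disjoint. Any randomized blackboard protocol that distinguishes these cases with probability at least $2/3$ writes $\Omega_k(N)$ bits, even with public randomness.

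Take a rainbow-free list of length $D$, and color the facts of $H$ independently and uniformly with colors $1,\dots,k$. The distinct facts of a given embedding receive distinct colors with probability at least $k!/k^k$. Fix a coloring for which this happens for a sublist $\mu_1,\dots,\mu_N$ with $N\ge Dk!/k^k$.

For $j\ge1$, player $j$ forms the set $G_j$ of all facts of color $j$ that belong to some $\mu_i$ with $i\in X_j$. The sets $G_j$ are disjoint. Let $G$ be their union.

The players simulate the processor on $G$. For each call, player $j\ge1$ writes $\bigoplus_{e\in G_j}\varphi(e)$, and everyone combines these $k$ values. At the end all players know the output $A$. Player $0$ announces whether $\mathrm{ans}(\mu_i)\in A$ for some $i\in X_0$.

Suppose $q(G)\subseteq A\subseteq p(G)$. There are two cases.

- If some $i$ lies in all sets, then $G$ contains every fact of $\mu_i$. So $\mathrm{ans}(\mu_i)\in A$, and the announcement is yes.
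- If the sets are pairwise disjoint, then each index contributes at most one fact, and indices in $X_0$ contribute none. Rainbow-freeness gives $\mathrm{ans}(\mu_i)\notin p(G)$ for every $i\in X_0$. The announcement is no.

A processor of cost $\beta$ thus yields a protocol with at most $k\beta+1$ bits. Hence $\beta\ge cD-1$ for some $c>0$ depending only on $k$. $\square$

### Proof of Corollary 3.2

During one run of Algorithm 2, the function $w'$ only increases, so $Y$ only shrinks. The run can therefore be carried out in one pass. When a fact arrives, repeat step 4 with it for as long as it lies in the current $f(Y)$, stopping after $M$ iterations in total. If the pass ends before that, no fact of $G$ lies in the final $f(Y)$, and we return $Y$.

This takes at most $\ell$ passes per round. The state can be recomputed from the sequence of tickets chosen in each pass so far, which occupies $O((D+1)\log^2|H|)$ bits.

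For the lower bound, players $1,\dots,k$ feed $G_1,\dots,G_k$ to the algorithm in turn in each pass. Each writes the memory state on the blackboard when done. The rest of the argument is unchanged. $\square$

## Appendix B. Details of Section 4

### Proof of Theorem 4.1

If $U_\ell(q)\subseteq p$, evaluate the forest-like query $U_\ell(q)$. Now suppose $U_\ell(q)\not\subseteq p$.

Let $q$ have $t$ variables. Choose disjoint sets $\mathcal V_v$ of $m=\Theta(n)$ entities, one for each variable $v$, avoiding the constants of $p$ and $q$. Draw $N=\lceil m^{1+1/\ell}\rceil$ embeddings $\mu_i$, choosing all values $\mu_i(v)\in\mathcal V_v$ independently and uniformly.

A *short cycle* consists of distinct indices $i_1,\dots,i_g$ and distinct entities $a_1,\dots,a_g$, with $2\le g\le\ell$, such that $\mu_{i_h}$ takes both values $a_h$ and $a_{h+1}$ on variables, cyclically. The expected number of short cycles is at most
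$$\sum_{g=2}^{\ell}N^g(tm)^g m^{-2g}=\sum_{g=2}^{\ell}(tN/m)^g=O(m).$$
Fix an outcome with $O(m)$ short cycles and delete one index from each. The remaining list has length $\Omega(n^{1+1/\ell})$. We claim that it is rainbow-free.

Suppose not. Then $p$ has an embedding whose answer lies in $\mathcal V_x$ and whose image $I$ consists of at most $\ell$ facts, taken from distinct entries. Regard $I$ as a query whose variables are its entities in $\bigcup_v\mathcal V_v$ and whose target is that answer. Then $p$ maps homomorphically to $I$. Also, $I$ maps to $q$ by sending $\mathcal V_v$ to $v$.

The query $I$ is loop-free because $q$ is. It has no cycle, since one would give a short cycle. So $I$ is forest-like.

We now lift the map $I\to q$ to $U_\ell(q)$. Root each tree of variables of $I$, using the target as the root of its own tree. Send a root in $\mathcal V_v$ to the root of the unraveling at $v$. In an unraveling, a variable node of depth less than $\ell$ is incident with a copy of every atom at its endpoint in $q$. Since $I$ has at most $\ell$ atoms, the map extends outward atom by atom. Variable-free atoms of $I$ are atoms of $q$, and hence of $U_\ell(q)$.

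Thus $p$ maps to $U_\ell(q)$, a contradiction. The bound on layers follows from Theorem 3.1. $\square$

### Proof of Theorem 4.2

The forest-like case is immediate. For any query, projecting every singleton along every edge type reveals $G$ with $O(n)$ projections.

For the lower bound, replace $q$ by its core. This is an equivalent subquery in which every endomorphism fixing the target and the constants is an automorphism [Chandra and Merlin, 1977]. By assumption the core has a cycle $v_1,\dots,v_g$. Let $\alpha$ and $\beta$ be its two atoms at $v_2$. They join $v_2$ to $v_1$ and to $v_3$, where $v_3=v_1$ if $g=2$.

Use fresh entities $(v,i)$ with $1\le i\le m=\Theta(n)$. For all $i,j\le m$, define
$$\mu_{ij}(v)=\begin{cases}(v,j)& v=v_2,\\ (v,i)& v\ne v_2\text{ on the cycle},\\ (v,1)&\text{otherwise.}\end{cases}$$
The facts $\mu_{ij}(\alpha)$ and $\mu_{ij}(\beta)$ are distinct, and they belong to no other entry of this list.

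Suppose that $h$ embeds $q$ in a selection of at most one fact per entry, with $h(x)$ of the form $(x,\cdot)$. Dropping second coordinates turns $h$ into an endomorphism of $q$, and hence into an automorphism. After composing $h$ with its inverse, we may assume that $h(v)=(v,\cdot)$ for all variables $v$.

Write $h(v_1)=(v_1,i)$ and $h(v_2)=(v_2,j)$. The cycle atoms that avoid $v_2$ only join entities with equal second coordinates, so $h(v_3)=(v_3,i)$. The selection therefore contains both $\mu_{ij}(\alpha)$ and $\mu_{ij}(\beta)$, which is impossible.

Hence $\mathrm{ex}_{q,q}(K_n)\ge m^2$, and Theorem 3.1 applies. $\square$

### Proof of Theorem 4.3

▷ *The query.* Choose a spanning tree of $q$. In each remaining atom, replace one endpoint by a fresh variable. This gives a tree $T$ with $t=|q|+1$ variables and a homomorphism $\pi:T\to q$ that is bijective on atoms.

A *chain* is a sequence of copies $T_0,\dots,T_{st^2}$ of $T$, in which $T_{i-1}$ and $T_i$ are glued at their copies of a variable $y_i$. The sequence $y_1,y_2,\dots$ runs cyclically through the variables of $T$.

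Take one chain for each variable $y$ of $T$, with all chains sharing $T_0$. Add the variables of $q$. In the last copy of the chain for $y$, identify $y$ with $\pi(y)$. The result, with target $x$, is $p_s$. It has at most $|q|(1+st^3)$ atoms. Applying $\pi$ to every copy shows that $q\subseteq p_s$.

▷ *No unraveling implies $p_s$.* Choose an atom $\alpha$ on a cycle of $q$. Form a graph on the entities $(v,i)$ with $i\in\{0,1\}$. Each atom $R(u,v)$ gives the two facts $R((u,i),(v,i'))$, where $i'=1-i$ for $\alpha$ and $i'=i$ for the other atoms. A tree that maps to $q$ lifts to this graph from either copy of its root. So $(x,0)$ is an answer to every $U_d(q)$.

Since no edge type is repeated, $T$ has exactly two embeddings in this graph, and they differ at every variable. An embedding of $p_s$ must therefore use the same one on all copies of $T$. By the final identifications, its value at $y$ depends only on $\pi(y)$. This labels the variables of $q$ with bits that change across $\alpha$ and across no other atom. That is impossible on a cycle through $\alpha$, so $p_s$ has no answer in this graph.

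▷ *The processor.* Let $\Gamma$ be the graph whose vertices are the pairs $(y,a)$ such that some embedding of $T$ in $G$ sends $y$ to $a$. Join two vertices $(y,a)$ and $(y',a')$ when $R(y,y')\in T$ and $R(a,a')\in G$ for some $R$. Since $T$ is a tree, every edge of $\Gamma$ extends to an embedding of $T$.

The vertices of $\Gamma$ are computed with $O(1)$ projections, by evaluating $T$ with each variable as the target. The neighborhood of any vertex set also takes $O(1)$ projections.

A *trial* has parameters $j\in\{1,\dots,s\}$ and $\rho=2^{-i}$, where $1\le i\le\lceil\log_2(4tn)\rceil$. It proceeds as follows.

1. Sample each vertex of $\Gamma$ independently with probability $\rho$.
2. Name the vertices by binary strings of the same length $O(\log n)$. For each position and each bit value, propagate the sampled vertices having that bit for $jt$ steps.
3. The ball of radius $jt$ around a vertex contains exactly one sampled vertex if and only if exactly one value arrives for every position. In that case the arriving bits spell its name. Call it the *label* of the vertex.
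4. Accept $a$ if there are entities $(a_v)_v$, indexed by the variables of $q$ and with $a_x=a$, such that all pairs $(y,a_{\pi(y)})$ are vertices of $\Gamma$ with the same label.

A trial uses $O(\log n)$ projections. Run $\lceil16(tn)^{1/s}\ln n\rceil$ trials for every pair of parameters, and return all accepted entities. This uses $O(n^{1/s}\log^3n)$ projections.

▷ *Accepted entities are answers to $p_s$.* Let $c$ be the common label, and extend it to an embedding $h_0$ of $T$. For each $y$, there is a path of length at most $st$ from $c$ to $(y,a_{\pi(y)})$. Extending its edges gives embeddings $h_0,h_1,\dots,h_r$ of $T$, with $r\le st$. Consecutive embeddings agree on some variable, and $h_r(y)=a_{\pi(y)}$.

Map the chain for $y$ using these embeddings in order. Each block of $t$ consecutive gluings contains every variable, so it permits one switch to the next embedding. After reaching $h_r$, keep using it. Together the chains give an embedding of $p_s$ with answer $a$.

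▷ *Answers to $q$ are accepted.* Let $\mu$ embed $q$ in $G$. The $t$ vertices $(y,\mu(\pi(y)))$ form a connected set $W_0$ in $\Gamma$. Let $W_j$ be the set of vertices within distance $jt$ of $W_0$. Since $|W_s|\le tn$, some $j\in\{1,\dots,s\}$ satisfies
$$|W_j|\le(tn)^{1/s}|W_{j-1}|.$$
For every $z\in W_0$, the ball of radius $jt$ around $z$ contains $W_{j-1}$ and is contained in $W_j$.

Take the rate with $1/(4|W_j|)<\rho\le1/(2|W_j|)$. The probability that exactly one vertex of $W_j$ is sampled, and that it lies in $W_{j-1}$, is
$$|W_{j-1}|\,\rho\,(1-\rho)^{|W_j|-1}\ \ge\ \tfrac18(tn)^{-1/s}.$$
In that event all vertices of $W_0$ get the same label, and $\mu(x)$ is accepted. So a fixed answer is missed with probability at most $n^{-2}$. A union bound over at most $n$ answers finishes the proof. $\square$

### Proof of Proposition 4.4

Take a tournament as the host, so that its subgraphs represent the simple graphs on $n$ vertices. Let $q$ and $p$ be the Boolean unions of all orientations of the cycles of lengths $3$ and $2r+1$, respectively. Then $q\subseteq p$. A subgraph of the host satisfies $p$ exactly when it has an odd cycle of length at most $2r+1$, ignoring direction.

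A *Berge cycle* of length $g$ in a hypergraph is a cycle on $g$ distinct vertices whose edges lie in $g$ distinct hyperedges. Győri and Lemons [2012] prove that, for $r\ge2$, a 3-uniform hypergraph on $n$ vertices with no Berge cycle of length $2r+1$ has $O(n^{1+1/r})$ hyperedges.

Remove one entry from a rainbow-free list. Among the rest, no triangle occurs three times and there is no Berge cycle of length $2r+1$. So the list has length $O(n^{1+1/r})$, and Theorem 3.1 gives the upper bound.

For the lower bound we use the doubling construction of Bollobás and Győri [2008]. For $r\in\{2,3,5\}$ there are bipartite graphs with at most $n/3$ vertices per side, girth greater than $2r$, and $\Omega(n^{1+1/r})$ edges. These are the incidence graphs of generalized polygons (see also Wenger [1991] for related constructions). Give each vertex $b$ on one side a twin $b'$, and list the triangle $\{a,b,b'\}$ for each edge $ab$.

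Suppose that a selection of one edge per triangle contains an odd cycle of length at most $2r+1$. The cycle uses a twin edge $bb'$, because the other edges form a bipartite graph. It also uses a non-twin edge, because the twin edges form a matching. Contracting the twin edges gives a nonempty closed walk of length at most $2r$ in the original graph. This walk repeats no edge, since each triangle contributes at most once. That contradicts the girth.

The list is therefore rainbow-free, and Theorem 3.1 gives the lower bound. $\square$
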